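\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Community Recovery by Sample Splitting Alone:\\ A Threshold at Degree $\sqrt{\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cross clustering labels one group of nodes in a network by counting their edges to a group that is already labeled. Lei and Zhu showed that this step turns a rough community partition into an exact one, provided the edges counted are independent of the labels used. We ask whether the same step can also produce the rough partition, when it is started from random labels and repeated without reading any entry of the adjacency matrix twice. In stochastic block models with equal expected degrees, the answer changes when the signal-to-noise ratio $\lambda$ is of order $\sqrt{\log n}$. If the size of the labeled group changes only rarely, the threshold is sharp and equals $c_*\sqrt{\log n}$, where $c_*=2.216\ldots$ does not depend on the model. Below $\sqrt{2\log n}$, no splitting scheme with $n^{o(1)}$ steps and labels does better than guessing, even with unlimited memory and computing power.
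\end{abstract}

\section{Introduction}

The stochastic block model \citep{Holland83} describes a network whose nodes belong to hidden communities, with edge probabilities determined by the communities of the endpoints. Many of the most accurate recovery methods work in two stages. A global method, usually spectral, supplies a rough partition. Each node is then relabeled according to its numbers of neighbors in the estimated communities.

\citet{LeiZhu14} isolated the second stage as a generic subroutine, \emph{cross clustering}. They traced its success to sample splitting, which makes the edges being counted independent of the labels they are counted against. When expected degrees exceed $C\log n$, a partition of half of the nodes with vanishing error rate then yields an exact partition of the other half. Later refinement methods reach the information theoretic limits \citep{AS15,GMZZ17,LWY26,Zhou26}, and they too take their starting point from a separate algorithm.

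In this paper we ask whether the separate algorithm is needed. Suppose that we start from random labels and use nothing but cross clustering, keeping the independence at every step by never reading an entry of the adjacency matrix twice. How dense must the network be for the communities to emerge?

Let $\lambda$ be the Kesten--Stigum signal-to-noise ratio, which is proportional to the average degree. Unrestricted efficient algorithms beat guessing when $\lambda>1$ \citep{Massoulie14,MNS18,AS18}, and misclassify a vanishing fraction of nodes in identifiable models when $\lambda\to\infty$ \citep{AS15}. We show that sample splitting has a threshold of its own, at $\lambda\asymp\sqrt{\log n}$. When the size of the labeled set changes only rarely from step to step, we determine the constant:
\begin{equation}\label{eq:cstar}
c_*=\min_{y>0}\frac{\sqrt{2y}}{1-e^{-y}}=2.216\ldots
\end{equation}
Arbitrary sizes cannot bring the constant below $2$. Remembering all past observations cannot bring it below $\sqrt2$. Thus the initial algorithm can be dispensed with at logarithmic degrees, but there is a range of diverging degrees in which recovery is easy and every such scheme fails.

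Several earlier methods build a partition from fresh edges. The successive augmentation algorithm of \citet{CK01} does so in polynomially dense graphs, and \citet{Stanton14} analyzes a streaming greedy rule under a strong separation condition. Closest to our algorithm is the subsampled power iteration of \citet{FPV15}, which spends a new sample of edges on each of order $\log n$ iterations and needs degrees of order $\log n$. Our algorithm is also a power iteration on fresh data. It reaches $\sqrt{\log n}$ by returning to the same nodes through different blocks of the matrix.

For lower bounds, \citet{Wu21} show that local streaming algorithms fail at bounded degree, even when given Lipschitz global summaries. The idea of bounding the growth of information round by round appears in \citet{PW13} for sparse recovery and in \citet{SER18} for matrix-vector queries to a Gaussian matrix. We need the exact growth rate, for sparse graphs and arbitrary global clustering rules, and must then optimize it over all ways of splitting the matrix. To our knowledge, neither the scale $\sqrt{\log n}$ nor the constant \eqref{eq:cstar} has been identified before.

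\section{Background}\label{sec:background}

Fix $K\ge2$ and a distribution $\pi$ on $[K]$ with $\pi_0=\min_k\pi_k>0$. The memberships $g_1,\dots,g_n$ are independent with law $\pi$. Given $g$, the entries $A_{uv}=A_{vu}$, $u<v$, are independent Bernoulli variables with means
\[
\frac dn\,B_0(g_u,g_v).
\]
Here $B_0$ is a fixed symmetric non-negative matrix with $\pi^TB_0\pi=1$, so that $d=d_n$ is asymptotically the average degree. The matrix
\[
M(k,l)=\big(B_0(k,l)-1\big)\pi_l
\]
is self-adjoint on $L^2(\pi)$. Fix an eigenvalue $\theta$ of $M$ of largest absolute value, and put
\[
\lambda=d\theta^2 .
\]
For two equal communities with edge probabilities $p$ within and $q$ between, $\lambda=n(p-q)^2/(2(p+q))$.

Algorithm 1 is the cross clustering step of \citet{LeiZhu14}, with an arbitrary rule in place of their distance based clustering. Each node carries a \emph{label}, consisting of a symbol in $[L]$ and the index of the call that last wrote it. Taking $L>K$ allows soft labels.

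\begin{center}
\fbox{\parbox{5.3in}{
\begin{center}{\sf Algorithm 1: The $t$-th call of cross clustering}\end{center}
\textbf{Input:} $A$; a training set $U_t$ and a target set $V_t$, non-empty and disjoint.\\
\textbf{Require subroutine:} a labeling rule $\mathcal D_t$.
\begin{enumerate}
\item Divide $U_t$ into \emph{cells} of nodes with equal labels. For each $v\in V_t$ and each cell $c$, compute $N^t_{v,c}=\sum_{u\in c}A_{uv}$.
\item Pass the matrix $N^t$ and the cell sizes to $\mathcal D_t$. It returns a new symbol for every node of $V_t$.
\end{enumerate}
}}
\end{center}

\begin{definition}[Splitting scheme]
A \emph{scheme} consists of $T$ calls of Algorithm 1, where $T,L=n^{o(1)}$, such that
\begin{enumerate}
\item[(a)] the initial symbols and the sets $(U_t,V_t)_{t\le T}$ are chosen independently of $(g,A)$;
\item[(b)] no unordered pair of nodes is read by two calls.
\end{enumerate}
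Its output is the labeling after the last call. The scheme is \emph{regular} if the sequence $|U_1|,\dots,|U_T|$ changes value $o(\log n/\log\log n)$ times.
\end{definition}

The rules may be randomized, may depend on $(\pi,B_0,d)$, and need not be efficient. Condition (b) enforces at every call the independence required by the key lemma of \citet{LeiZhu14}. Some bound on $L$ is necessary, because with $L=n$ a single call reveals a whole block of $A$.

The following heuristic explains the scale. Random labels have squared correlation of order $1/n$ with the truth. Passing labels from one fold of $f$ nodes to another multiplies this by about $\lambda f/n$. So we need folds of size at least of order $n/\lambda$, and with folds of that size we need order $\log n$ calls. There are only order $\lambda$ such folds, but each call uses up a \emph{pair} of folds, and there are order $\lambda^2$ pairs. This suggests $\lambda^2\asymp\log n$.

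To attain the best constant, Algorithm 2 trains each call on the $W$ most recent folds. Its symbols are real scores on the grid
\[
\{\pm((1+\delta)^i-1):i=0,1,\dots\},\qquad \delta=1/\log n .
\]
To \emph{round} $y$ is to move it at random to one of the two neighboring grid points, with mean $y$.

\begin{center}
\fbox{\parbox{5.3in}{
\begin{center}{\sf Algorithm 2: Community Recovery by Relay (RelayClust)}\end{center}
\textbf{Input:} $A$; $d$; an integer $W\ge2$; constants $a>0$ and $\gamma>1$; weights $w_{t,r}$; a number of classes $K'$.
\begin{enumerate}
\item Let $\tau$ be the least multiple of $W$ with $\gamma^\tau\ge n$. Set aside disjoint sets $F_{-2},F_{-1},F_{\tau+1}$ of size $h=\lceil n/\sqrt d\rceil$. Cut the other nodes into as many folds of size $f=\lceil an/d\rceil$ as possible.
\item Choose a sequence of folds $F_0,\dots,F_\tau$ such that the pairs $\{F_j,F_t\}$, $0<t-j\le W$, are distinct and each consists of two different folds. Let $F_{\tau+2}=[n]\setminus(F_\tau\cup F_{\tau+1})$.
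\item Give the nodes of $F_{-2}$ independent uniform scores $z^{-2}_v=\pm\sqrt h$.
\item For $t=-1,\dots,\tau+2$ and $v\in F_t$, compute
\[
y^t_v=\sum_{r=1}^{R_t}\frac{w_{t,r}}{|F_{t-r}|}\sum_{u\in F_{t-r}}\Big(\frac nd A_{uv}-1\Big)z^{t-r}_u
\]
and round it to $z^t_v$. Here $R_t=\min(t,W)$ for $1\le t\le\tau$. In the other four calls, $R_t=1$ and $w_{t,1}=1$.
\item Output the optimal $K'$-means clustering of the numbers $(y^{\tau+2}_v)_{v\in F_{\tau+2}}$.
\end{enumerate}
}}
\end{center}

Each $y_v^t$ is a function of the counts of $v$ and the cell sizes, so Step 4 consists of calls of Algorithm 1. Step 5 is the rule of the last call, and takes polynomial time because the data are one-dimensional. The $o(n)$ nodes outside $F_{\tau+2}$ are counted as errors.

\section{Main results for regular schemes}\label{sec:main}

\paragraph{Terminology}
An event holds \emph{with high probability} if its probability tends to one. Recovery errors are counted up to a permutation of the labels. A partition of a set of nodes into cells has a \emph{table} $S$, where $S(c,k)$ is the number of nodes of community $k$ in cell $c$. With $n_c=\sum_kS(c,k)$, define
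\[
\chi^2(S)=\sum_{c:\,n_c>0}\ \sum_k\frac{(S(c,k)-\pi_kn_c)^2}{\pi_kn_c}.
\]
A scheme is \emph{uninformative} if the table of its output has $\chi^2(S)=o(n)$ with high probability. By Cauchy--Schwarz, $\sum_{c,k}|S(c,k)-\pi_kn_c|\le\sqrt{n\chi^2(S)}$. Hence, however the labels of an uninformative scheme are merged and matched to communities, at most $(\max_k\pi_k+o(1))n$ nodes are correct.

We use two assumptions.
\begin{enumerate}
\item[(A1)] $B_0\pi=\mathbf 1$ and $\theta\ne0$.
\item[(A2)] $d\to\infty$ and $d=n^{o(1)}$.
\end{enumerate}
Assumption A1 says that all communities have the same expected degree and that $B_0$ is not constant. This is the case in which getting started is an issue. With unequal expected degrees, one call that merely computes degrees already separates some of the communities.

Merge communities $k$ and $l$ if every eigenvector of $M$ with eigenvalue $\theta$ takes the same value at $k$ and $l$. We call the resulting groups the \emph{leading classes}. Under A1 these eigenvectors have $\pi$-mean zero, so there are at least two leading classes. They are the communities themselves when $K=2$, in the planted partition model with equal proportions, and whenever one such eigenvector has distinct coordinates.

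\begin{theorem}[Sharp threshold for sample splitting]\label{thm:main}
Assume A1 and A2, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\lambda\le(c_*-\epsilon)\sqrt{\log n}$, then every regular scheme is uninformative.
\item[(ii)] If $\lambda\ge(c_*+\epsilon)\sqrt{\log n}$, then Algorithm 2 with suitable inputs is a regular scheme with $T=O(\log n)$ and $L=O(\log^3n)$. With high probability it recovers the leading classes with $o(n)$ errors.
\end{enumerate}
\end{theorem}

The model enters the threshold only through $\lambda$, and nonlinear rules gain nothing over the linear rule of Algorithm 2. The proof, given in Section \ref{sec:proofs}, rests on two lemmas.

The first lemma reduces the lower bound to a deterministic recursion that depends only on the split. For $x>0$, set $s_0(v)=0$ for all $v$, and
\begin{equation}\label{eq:rec}
q_t=1+\sum_{u\in U_t}s_{t-1}(u),\qquad
s_t(v)=\begin{cases}xq_t,&v\in V_t,\\ s_{t-1}(v),&v\notin V_t.\end{cases}
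\end{equation}
One may think of $s_t(v)$ as the information held by the label of $v$ after call $t$.

\begin{lemma}[Information carried by a scheme]\label{lem:info}
Assume A1 and A2. Fix $\eta\in(0,1/2)$ and let $x=(1+\eta)\lambda/n$. If $\max_{t,v}s_t(v)\le n^{-2\eta}$ for all large $n$, then with high probability the output of the scheme has $\chi^2(S)\le2n^{1-\eta}$.
\end{lemma}

The second lemma describes the output of Algorithm 2 for general weights. Let $b=\max_k(B_0\pi)_k$, which equals $1$ under A1. For $0\le j\le t\le\tau$, define matrices
\[
G_{j,j}=I,\qquad G_{t,j}=M\sum_{r=1}^{\min(W,t-j)}w_{t,r}G_{t-r,j}\quad(t>j).
\]

\begin{lemma}[Accuracy of \textsf{RelayClust}]\label{lem:relay}
Assume A2, and suppose that
\begin{equation}\label{eq:cond}
\liminf_{n\to\infty}\frac{d^2}{\log n}>\frac{a^2(2W+1)}{\log\gamma},
\qquad
\frac ba\sum_{r=1}^Ww_{t,r}^2\gamma^r\le1\quad(1\le t\le\tau).
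\end{equation}
Suppose also that the $G_{t,j}$ are uniformly bounded and that $G_{\tau,0}\to G$. Then for large $n$, Algorithm 2 is a regular scheme with $T=O(\log n)$ and $L=O(\log^3n)$. Moreover,
\[
\frac1n\sum_{v\in F_{\tau+2}}\big(y^{\tau+2}_v-\phi(g_v)\big)^2\to0\quad\text{in probability},
\]
where $\phi=M^2GM^2\zeta_n$ and $\zeta_n$ converges in law to a non-degenerate Gaussian vector in $\mathbb R^K$.
\end{lemma}

The first condition in \eqref{eq:cond} provides enough unread blocks. The second makes the variance of the initial noise decay like $\gamma^{-t}$, while the matrices $G_{t,0}$ carry the signal.

\section{Extension to general schemes and models}\label{sec:ext}

One could try to improve on a regular scheme by varying the training size rapidly, or by combining all the counts that a node has ever received. In a \emph{scheme with memory} we keep conditions (a) and (b) and the bounds on $T$ and $L$. However, the partition of $U_t$ into at most $L$ cells may be any randomized function of all counts observed so far, for all nodes, and so may the output partition. Every scheme is a scheme with memory, with $(T+1)L$ in place of $L$. Neither relaxation changes the order of the threshold.

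\begin{theorem}[Lower bounds for all splits]\label{thm:general}
Assume A1 and A2, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\lambda\le(2-\epsilon)\sqrt{\log n}$, then every scheme is uninformative.
\item[(ii)] If $\lambda\le(\sqrt2-\epsilon)\sqrt{\log n}$, then every scheme with memory is uninformative.
\end{enumerate}
\end{theorem}

Part (ii) uses the following counterpart of Lemma \ref{lem:info}.

\begin{lemma}[Information carried by a scheme with memory]\label{lem:memory}
Lemma \ref{lem:info} holds for schemes with memory if, in \eqref{eq:rec}, we set $s_t(v)=s_{t-1}(v)+xq_t$ for $v\in V_t$.
\end{lemma}

At the cost of a larger constant, Algorithm 2 recovers all communities in every identifiable model. No assumption on the degrees or on the rank of $B_0$ is needed.

\begin{theorem}[Recovery of all communities]\label{thm:all}
Assume A2 and that the rows of $B_0$ are distinct. There is a constant $C=C(\pi,B_0)$ such that, if $d\ge C\sqrt{\log n}$, some regular scheme recovers $g$ with $o(n)$ errors with high probability.
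\end{theorem}

This scheme can therefore serve as the initial algorithm of \citet{LeiZhu14}, with failure probability $o(1)$ in place of their $O(1/n)$. Their exact recovery method then consists of cross clustering from beginning to end.

\section{Discussion}

\paragraph{Scope of the lower bounds.}
Theorems \ref{thm:main}(i) and \ref{thm:general} concern a class of procedures, and rely on no complexity assumption. They do not cover methods that read entries repeatedly, such as spectral clustering or the self-cross clustering proposed by \citet{LeiZhu14}. Nor do they cover splits chosen after looking at the data.

\paragraph{Knowledge of the parameters.}
The lower bounds allow the scheme to know the model. The algorithm in Theorem \ref{thm:main}(ii) uses $d$, $\theta$ and the number of leading classes. The one in Theorem \ref{thm:all} also uses the other eigenvalues of $M$. We have not studied adaptation to unknown parameters, or degree corrected models.

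\paragraph{Open problems.}
We have determined the constant only for regular schemes. For all schemes our bounds are $2$ and $c_*$, and for schemes with memory they are $\sqrt2$ and $c_*$. By Lemmas \ref{lem:info} and \ref{lem:memory}, raising these lower bounds only requires a better estimate of how fast the recursions can grow with a budget of $\binom n2$ pairs.

\section{Proof of main results}\label{sec:proofs}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Constants $C$ may change from line to line, but do not depend on $n$ or on the index of a call.

\subsection{Proofs of the lower bounds}

Throughout, $\eta>0$ is a small constant, $x=(1+\eta)\lambda/n$ and $\mu=nx$. Condition (b) gives
\begin{equation}\label{eq:budget}
\sum_t|U_t||V_t|\le n^2/2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\kappa=2/c_*^2$, so that $(1-e^{-y})^2\le\kappa y$ for all $y>0$. Consider a run of consecutive calls with the same training size $m$. Let $\bar s\ge x$ bound all values of $s$ before the run, and put
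\[
H=(1+1/\eta)(1+\mu)\bar s,\qquad \rho=(1+\eta)^2\kappa x^2m .
\]
List the values written by \eqref{eq:rec} during the run in chronological order, one for each target node of each call. We claim that a call preceded by $Y$ entries of this list writes a value at most $He^{\rho Y}$.

If the claim holds for the earlier calls, then the $i$-th entry is at most $He^{\rho(i-1)}$ for $i\le Y$. The training set holds at most $m$ of these entries, with distinct indices. Their sum is therefore at most
\[
H\int_{Y-m}^Ye^{\rho y}\,dy=He^{\rho Y}\,\frac{1-e^{-\rho m}}\rho\le He^{\rho Y}\sqrt{\frac{\kappa m}\rho}=\frac{He^{\rho Y}}{(1+\eta)x}.
\]
The other training nodes contribute at most $n\bar s$. Since $x+\mu\bar s\le\eta H/(1+\eta)$, we get
\[
xq_t\le x+\mu\bar s+\frac{He^{\rho Y}}{1+\eta}\le He^{\rho Y},
\]
which proves the claim.

Now $mY$ is at most the number of pairs read during the run. There are $o(\log n/\log\log n)$ runs and $\mu=O(\sqrt{\log n})$, so the factors $(1+1/\eta)(1+\mu)$ multiply to $n^{o(1)}$. Starting from $\bar s=x$ and using \eqref{eq:budget},
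\[
\max_{t,v}s_t(v)\le n^{-1+o(1)}\exp\Big(\frac{(1+\eta)^2\kappa\mu^2}{2}\Big)=n^{-1+o(1)}\exp\Big(\frac{(1+\eta)^4\lambda^2}{c_*^2}\Big).
\]
If $\eta$ is small in terms of $\epsilon$, this is at most $n^{-2\eta}$ for large $n$, and Lemma \ref{lem:info} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
(i) We use the energy estimate behind the resolvent inequality of \citet{Carleman21}. Let $E_t=\sum_{j\le t}|V_j|(xq_j)^2$ be the sum of squares of all values written so far. By Cauchy--Schwarz, $q_t\le1+\sqrt{|U_t|E_{t-1}}$. Hence
\[
E_t\le\big(1+(1+\eta)x^2|U_t||V_t|\big)E_{t-1}+(1+1/\eta)x^2n .
\]
By \eqref{eq:budget}, $E_T\le(1+1/\eta)T\mu^2n^{-1}e^{(1+\eta)\mu^2/2}$. It follows that
\[
\max_{t,v}s_t(v)\le x\big(1+\sqrt{nE_T}\big)\le n^{-1+o(1)}\exp\big((1+\eta)^3\lambda^2/4\big).
\]
For small $\eta$, Lemma \ref{lem:info} applies.

(ii) Use the recursion of Lemma \ref{lem:memory}, and let $Z_t=T+\sum_us_t(u)$. The calls that target a given node $v$ have disjoint training sets, and $s_t(u)$ is non-decreasing in $t$. Therefore
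\[
s_t(v)=x\sum_{j\le t:\,v\in V_j}q_j\le xZ_t .
\]
This gives $q_t\le1+x|U_t|Z_{t-1}$, and so
\[
Z_t=Z_{t-1}+x|V_t|q_t\le\big(1+x^2|U_t||V_t|\big)Z_{t-1}+\mu .
\]
By \eqref{eq:budget}, $Z_T\le T(1+\mu)e^{\mu^2/2}$. Thus $\max_{t,v}s_t(v)\le n^{-1+o(1)}\exp((1+\eta)^2\lambda^2/2)$. For small $\eta$, Lemma \ref{lem:memory} applies.
\end{proof}

We need two more pieces of notation. For a table $S$, let $p_S(\cdot\,|\,k)$ be the law of the counts of a node in community $k$ against cells with table $S$. Its coordinates are independent, and coordinate $c$ is a sum over $l$ of independent $\mathrm{Bin}(S(c,l),dB_0(k,l)/n)$ variables.

Let $\mathbf e(k)\in\mathbb R^K$ have coordinates $(\mathbf 1\{k=l\}-\pi_l)/\sqrt{\pi_l}$, so that $\|\mathbf e(k)\|^2\le1/\pi_0$. For $g_v\sim\pi$ and an observation $Y$, the $\chi^2$-information is
\[
\mathcal I(g_v;Y)=\E\big\|\E[\mathbf e(g_v)\,|\,Y]\big\|^2=\E\sum_k\frac{(\mathbb P(g_v=k\,|\,Y)-\pi_k)^2}{\pi_k}.
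\]

\begin{proof}[Proof of Lemmas \ref{lem:info} and \ref{lem:memory}]
The nodes influence one another's counts only through the tables. We freeze the tables, which makes the nodes independent, and pay for this with a union bound. The estimates for independent nodes are Lemmas \ref{lem:node} and \ref{lem:cells} below.

Condition on the split, the initial symbols and the randomness of the rules. Let $S_t$ be the table of the cells of $U_t$ at call $t$. Let $U_{T+1}=[n]$, define $q_{T+1}$ by \eqref{eq:rec}, and let $S_{T+1}$ be the table of the output. We show that with high probability
\begin{equation}\label{eq:goal}
\chi^2(S_t)\le n^\eta q_t\qquad\text{for all }t\le T+1 .
\end{equation}
This suffices, because $q_{T+1}\le1+n^{1-2\eta}$.

\emph{Freezing the tables.} Fix $t$, and fix possible values $\mathbf S=(\bar S_1,\dots,\bar S_{t-1})$ of the earlier tables that satisfy \eqref{eq:goal}. Each $S_j$ is a function of $(g,N^1,\dots,N^{j-1})$. Call $j$ reads only new entries, so given these variables the rows $N^j_v$, $v\in V_j$, are independent with laws $p_{S_j}(\cdot\,|\,g_v)$. Hence, on the event that the first $t-1$ tables equal $\mathbf S$, the mass function of $(g,N^1,\dots,N^{t-1})$ coincides with
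\[
\mathbb Q_{\mathbf S}(g,N^1,\dots,N^{t-1})=\prod_{v=1}^n\Big[\pi_{g_v}\prod_{j<t:\,v\in V_j}p_{\bar S_j}(N^j_v\,|\,g_v)\Big].
\]
This formula defines a probability measure on the whole sample space, under which different nodes are independent. Under $\mathbb Q_{\mathbf S}$, run the rules with the cell sizes prescribed by $\mathbf S$, extending them arbitrarily to inputs that cannot occur. The true probability that the earlier tables equal $\mathbf S$ and \eqref{eq:goal} fails at $t$ is then at most
\begin{equation}\label{eq:frozen}
\mathbb Q_{\mathbf S}\big(\chi^2(S_t)>n^\eta q_t\big).
\end{equation}

\emph{Bounding \eqref{eq:frozen}.} For an ordinary scheme, let $Y_u$ be the counts of $u$ in the last call before $t$ that targeted it. For a scheme with memory, let $Y_u$ consist of all counts of $u$ before call $t$. If $u$ has not been a target, $Y_u$ is empty.

Under $\mathbb Q_{\mathbf S}$, the conditional law of $Y_u$ is $p_S(\cdot\,|\,g_u)$, where $S$ stacks the rows of the relevant tables $\bar S_j$. Their training sets are disjoint, so $S$ counts at most $n$ nodes. Since $\chi^2$ is additive over rows, the appropriate recursion gives
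\[
\frac\lambda n\chi^2(S)\le\frac{n^\eta s_{t-1}(u)}{1+\eta}\le n^{-\eta}.
\]
By Lemma \ref{lem:node}, uniformly in $u$, $t$ and $\mathbf S$,
\[
\mathcal I(g_u;Y_u)\le\frac{1+o(1)}{1+\eta}\,n^\eta s_{t-1}(u)+\frac{Cd^2}n .
\]

We now apply Lemma \ref{lem:cells} with $r=n^{\eta/2}$ and a constant $\beta$ satisfying $(1+\beta)^2<1+\eta$. For a scheme with memory, the cells of $U_t$ are a function of $(Y_u)_{u\in[n]}$, and we apply it once. For an ordinary scheme, divide $U_t$ into at most $T+1$ deterministic parts according to the call $j$ that last wrote the label. The cells in part $j$ are a function of $(N^j_v)_{v\in V_j}$, and are fixed for nodes that were never written. We apply the lemma to each part and add the results. In both cases, for large $n$,
\[
\chi^2(S_t)\le n^\eta\sum_{u\in U_t}s_{t-1}(u)+Cd^2+C(T+1)Ln^{\eta/2}\le n^\eta q_t,
\]
except with $\mathbb Q_{\mathbf S}$-probability $n^{o(1)}\exp(-n^{\eta/2})$.

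\emph{Union bound.} There are at most $(n+1)^{KLT(T+1)}=\exp(n^{o(1)})$ choices of $\mathbf S$. Summing \eqref{eq:frozen} over them, and over the first index $t$ at which \eqref{eq:goal} fails, gives a probability tending to zero.
\end{proof}

The next lemma is the source of the factor $\lambda$ in the recursion.

\begin{lemma}[Information in the counts of one node]\label{lem:node}
Assume A1. Let $S$ be a table counting at most $n$ nodes, with $\sigma=\lambda\chi^2(S)/n\le1$. If $g_v\sim\pi$ and $Y$ has conditional law $p_S(\cdot\,|\,g_v)$, then
\[
\mathcal I(g_v;Y)\le\sigma+C\sigma^{4/3}+Cd^2/n,
\]
where $C$ depends only on $\pi$ and $B_0$.
\end{lemma}

\begin{proof}
The information is the maximum of $\E[2\langle\varphi(Y),\mathbf e(g_v)\rangle-\|\varphi(Y)\|^2]$ over functions with $\|\varphi\|\le\pi_0^{-1/2}$. It is therefore Lipschitz in the joint law with respect to total variation. A Bernoulli and a Poisson variable of mean $p$ are at distance at most $p^2$. At a cost of $Cd^2/n$, we may thus assume that given $g_v$ the coordinates of $Y$ are independent Poisson variables with the original means.

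For each non-empty cell, put $\rho_c(l)=S(c,l)/(n_c\pi_l)-1$, $\Delta_c=M\rho_c$ and $\nu_c=dn_c/n$. By A1, the mean of $Y_c$ given $g_v=k$ is $\nu_c(1+\Delta_c(k))$, and $\pi^T\Delta_c=0$. The matrix $\Sigma=\sum_c\nu_c\Delta_c\Delta_c^T$ satisfies $\Sigma\pi=0$ and
\[
\sum_k\pi_k\Sigma_{kk}=\sum_c\nu_c\|M\rho_c\|_\pi^2\le\frac{d\theta^2}n\sum_cn_c\|\rho_c\|_\pi^2=\sigma .
\]
In particular $|\Sigma_{kl}|\le\sigma/\pi_0$. If $\sigma=0$, then $Y$ is independent of $g_v$, so suppose that $\sigma>0$.

Let $\E_0$ refer to independent Poisson coordinates with means $\nu_c$. Let $\Lambda_k$ be the likelihood ratio of community $k$ against this law, and let $\Lambda=\sum_k\pi_k\Lambda_k$. The Poisson generating function gives $\E_0\Lambda_k\Lambda_l=e^{\Sigma_{kl}}$. Hence
\begin{align*}
\E_0\sum_k\pi_k(\Lambda_k-\Lambda)^2&\le\sum_k\pi_k(e^{\Sigma_{kk}}-1)\le\sigma+C\sigma^2,\\
\E_0(\Lambda-1)^2&=\sum_{k,l}\pi_k\pi_l(e^{\Sigma_{kl}}-1-\Sigma_{kl})\le C\sigma^2 .
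\end{align*}
By Bayes' rule,
\[
\mathcal I(g_v;Y)=\E_0\Big[\Lambda^{-1}\sum_k\pi_k(\Lambda_k-\Lambda)^2;\ \Lambda>0\Big],
\]
and the integrand is at most $\Lambda/\pi_0$. The event $\Lambda\ge1-\sigma^{1/3}/2$ contributes at most $(1+\sigma^{1/3})(\sigma+C\sigma^2)$. Its complement contributes at most $C\sigma^{4/3}$, by Chebyshev's inequality.
\end{proof}

\begin{lemma}[Cells chosen from independent observations]\label{lem:cells}
Let $(g_u,Y_u)_{u\in V}$ be independent pairs with $g_u\sim\pi$. Let a fixed set $U\subseteq V$ be partitioned into at most $L$ cells by any function of $(Y_u)_{u\in V}$, and let $S$ be the resulting table. For $\beta\in(0,1)$ and $r>0$, with probability at least $1-(2KL+1)e^{-r}$,
\[
\chi^2(S)\le(1+\beta)^2\sum_{u\in U}\mathcal I(g_u;Y_u)+CLr,
\]
where $C$ depends only on $\beta$ and $\pi$.
\end{lemma}

\begin{proof}
Let $\mathbf m_u=\E[\mathbf e(g_u)\,|\,Y_u]$. We have $\chi^2(S)=\sum_cn_c^{-1}\|\sum_{u\in c}\mathbf e(g_u)\|^2$, so Cauchy--Schwarz gives
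\[
\chi^2(S)\le(1+\beta)\sum_{u\in U}\|\mathbf m_u\|^2+(1+1/\beta)\sum_c\frac1{n_c}\Big\|\sum_{u\in c}(\mathbf e(g_u)-\mathbf m_u)\Big\|^2 .
\]
The variables $\|\mathbf m_u\|^2$ are independent, lie in $[0,1/\pi_0]$, and have means $\mathcal I(g_u;Y_u)$. By Bernstein's inequality, their sum exceeds $(1+\beta)\sum_u\mathcal I(g_u;Y_u)+Cr$ with probability at most $e^{-r}$.

Given all the $Y_u$, the cells are fixed and the vectors $\mathbf e(g_u)-\mathbf m_u$ are independent and centered. By Hoeffding's inequality, the square of any one coordinate of their sum over $c$ exceeds $n_cr/\pi_0$ with probability at most $2e^{-r}$. A union bound over cells and coordinates finishes the proof.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $y$ attain the minimum in \eqref{eq:cstar}, and let $K'$ be the number of leading classes. For a large constant $W$, set
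\[
\gamma=e^{y/W},\quad \beta=\frac{\gamma-1}{1-e^{-y}},\quad p_r=\beta\gamma^{-r},\quad w_{t,r}=\frac{p_r}\theta,\quad a=\frac\beta{\theta^2}.
\]
Then $\sum_{r=1}^Wp_r=1$, and the second condition in \eqref{eq:cond} holds with equality. The first condition asks that $\liminf\lambda^2/\log n$ exceed
\[
\frac{\beta^2(2W+1)}{\log\gamma}=\frac{W(2W+1)(e^{y/W}-1)^2}{y(1-e^{-y})^2}.
\]
This tends to $c_*^2$ as $W\to\infty$, so the condition holds for large $W$.

The operator $M/\theta$ has norm one on $L^2(\pi)$. By induction, every $G_{t,j}$ has norm at most one. On an eigenvector of $M/\theta$ with eigenvalue $\alpha\in[-1,1]$, the matrix $G_{t,0}$ acts as the coefficient of $\omega^t$ in
\[
\Big(1-\alpha\sum_{r=1}^Wp_r\omega^r\Big)^{-1}.
\]
A pole with $|\omega|\le1$ requires $\alpha\omega=\alpha\omega^2=1$, that is, $\alpha=\omega=1$, and this pole is simple. So the coefficients tend to $1/\sum_rrp_r$ if $\alpha=1$, and to zero otherwise. Thus $G$ is a positive multiple of the projection onto the $\theta$-eigenspace.

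Lemma \ref{lem:relay} now applies. The vector $\phi$ is constant on each leading class. It converges in law to a Gaussian vector whose values on different classes are almost surely distinct. Hence the smallest gap $\Delta$ between its $K'$ values is bounded away from zero in probability.

Let $\hat y_v$ be the $K'$-means center assigned to $v$. By optimality, $\hat y$ is at least as close to $y^{\tau+2}$ as $(\phi(g_v))_v$ is. Therefore $\sum_v(\hat y_v-\phi(g_v))^2=o_P(n)$, and all but $o_P(n)$ nodes satisfy $|\hat y_v-\phi(g_v)|<\Delta/2$. Every class contains a positive fraction of the nodes, so each of these $K'$ disjoint intervals contains exactly one center. All such nodes are therefore classified correctly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Choose a polynomial $\psi(\omega)=\sum_{i=1}^Kc_i\omega^i$ that equals one at every non-zero eigenvalue of $M$. Then $\psi(M)$ is the projection onto the range of $M$. Take $W=K'=K$ and $\gamma=2$. If $K$ divides $t$, let $w_{t,r}=c_{K+1-r}$. Otherwise let $w_{t,1}=1$ and let the other weights vanish. Choose $a$ large enough for the second condition in \eqref{eq:cond}, and then $C$ large enough for the first.

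Let $t_0$ be the first multiple of $K$ with $t_0\ge j$. The recursion for $G$ gives
\[
G_{t_0+iK+r,\,j}=M^r\psi(M)^iG_{t_0,j}\qquad(i\ge0,\ 0\le r<K).
\]
Since $t_0-j<K$, all the $G_{t,j}$ are uniformly bounded. Also $G_{\tau,0}=\psi(M)$, so Lemma \ref{lem:relay} holds with $\phi=M^4\zeta_n$.

The matrices $M$ and $M^4$ have the same range, and the rows of $M$ are distinct, so the rows of $M^4$ are distinct. The limit of $\phi$ therefore has almost surely distinct coordinates. We conclude by the $K'$-means argument of the preceding proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relay}]
\emph{The algorithm is a regular scheme.} There are $(1-o(1))d/a$ folds, and $\tau=\log n/\log\gamma+O(1)$. By \eqref{eq:cond} and Lemma \ref{lem:order} below, the sequence in Step 2 exists. Calls $1,\dots,\tau$ then read disjoint blocks. Any $W+1$ consecutive folds are distinct, so the scores used by a call have not been overwritten. The other four calls read the blocks between $F_{t-1}$ and $F_t$ for $t=-1,0,\tau+1,\tau+2$. These are disjoint from each other and from the previous ones. The training size changes $O(1)$ times.

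The weights are bounded by \eqref{eq:cond}, so each call multiplies $1+\max|z|$ by at most $Cn$. Hence $\log(1+|z|)=O(\log^2n)$ for every score, and $O(\log^3n)$ grid points suffice.

\emph{One call.} By Hoeffding's inequality, with high probability each $F_t$ contains $\pi_k|F_t|(1+O(n^{-1/3}))$ nodes of each community $k$. Condition on such a $g$, and define
\[
\bar z^t(k)=\frac1{\pi_k|F_t|}\sum_{v\in F_t:\,g_v=k}z^t_v,\qquad
m^t=M\sum_{r=1}^{R_t}w_{t,r}\bar z^{t-r},\qquad
e_t=\frac1{|F_t|}\sum_{v\in F_t}\E(z^t_v)^2 .
\]
Call $t$ reads new entries and the rounding is unbiased. Given the past, the scores $z^t_v$ are therefore independent with means $m^t(g_v)$. Thus
\begin{equation}\label{eq:mean}
\bar z^t=m^t+\xi^t+\varepsilon^t,\qquad \E\|\xi^t\|^2\le\frac{Ce_t}{|F_t|},\qquad\|\varepsilon^t\|\le Cn^{-1/3}\|m^t\|,
\end{equation}
where the $\xi^t$ are martingale differences.

The variance of $nA_{uv}/d$ is at most $nB_0(g_u,g_v)/d$. Averaging over $v\in F_t$ gives
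\begin{equation}\label{eq:var}
\frac1{|F_t|}\sum_{v\in F_t}\E\big(y^t_v-m^t(g_v)\big)^2\le\big(1+O(n^{-1/3})\big)\sum_{r=1}^{R_t}\frac{b\,n\,w_{t,r}^2}{d\,|F_{t-r}|}\,e_{t-r}.
\end{equation}
The grid spacing at $y$ is at most $\delta(1+|y|)$, so rounding adds variance at most $\delta^2(1+y^2)$. Writing $Q_t=1+\max_{j<t}\E\|\bar z^j\|^2$, we obtain for large $n$
\begin{equation}\label{eq:energy}
e_t\le(1+2\delta^2)\sum_{r=1}^{R_t}\frac{b\,n\,w_{t,r}^2}{d\,|F_{t-r}|}\,e_{t-r}+CQ_t .
\end{equation}

\emph{The opening calls.} Let $\zeta_n=\bar z^{-2}$. It has bounded second moment, and by the central limit theorem it converges to a Gaussian vector with covariance $\mathrm{diag}(1/\pi_k)$. We have $e_{-2}=h$ and $n/(dh)\le d^{-1/2}$. So \eqref{eq:mean} and \eqref{eq:energy} give, in turn,
\[
e_{-1}=O(n/d),\qquad\E\|\xi^{-1}\|^2=O(d^{-1/2}),\qquad e_0=O(nd^{-3/2}).
\]
In particular $Q_0=O(1)$ and $\E\|m^0-M^2\zeta_n\|^2\to0$.

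\emph{The relay.} Let $0\le t\le\tau$, and suppose that $Q_t\le\log n$. Since $n/(df)\le1/a$, induction on $j$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:decay}
e_j\le(1+2\delta^2)^j\gamma^{-j}e_0+C'Q_t\qquad(0\le j\le t)
\end{equation}
for a constant $C'$. The first term propagates by the second condition in \eqref{eq:cond}. The second term propagates because that condition implies $(b/a)\sum_rw_{j,r}^2\le1/\gamma<1$. Note also that $(1+2\delta^2)^\tau\to1$.

Unrolling \eqref{eq:mean},
\[
\bar z^t=G_{t,0}m^0+\sum_{j=0}^tG_{t,j}(\xi^j+\varepsilon^j).
\]
The matrices $G_{t,j}$ are deterministic and bounded, and martingale differences are orthogonal. By \eqref{eq:decay},
\[
\E\|\bar z^t-G_{t,0}m^0\|^2\le\frac Cf\sum_{j=0}^te_j+C\tau^2n^{-2/3}Q_t
\le C\Big(d^{-1/2}+\frac{d\log^2n}n+\frac{\log^3n}{n^{2/3}}\Big).
\]
The right side tends to zero and does not depend on $t$. Hence $Q_{t+1}=O(1)$, uniformly in $t$. By induction, these bounds hold for all $t\le\tau$. Since $\gamma^\tau\ge n$, inequality \eqref{eq:decay} now yields $e_\tau=O(1)$. Moreover, $\bar z^\tau=GM^2\zeta_n+o_P(1)$.

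\emph{The closing calls.} By \eqref{eq:energy}, $e_{\tau+1}=O(1)$. By \eqref{eq:mean},
\[
m^{\tau+2}=M^2\bar z^\tau+o_P(1)=\phi+o_P(1).
\]
Finally, for $t=\tau+2$ the right side of \eqref{eq:var} is $O(n/(dh))=O(d^{-1/2})$, which tends to zero.
\end{proof}

It remains to order the folds. Sequences of the required kind are studied by \citet{LT16} under the name of packing radius sequences. The following short construction is enough here.

\begin{lemma}[Ordering the folds]\label{lem:order}
Fix $W$ and let $J\to\infty$. On an alphabet of $J$ letters there is a sequence $(F_t)$ of length $(1-o(1))J^2/(2W+1)$ in which the pairs $\{F_j,F_t\}$, $0<t-j\le W$, are distinct two-element sets.
\end{lemma}

\begin{proof}
Let $m=2W+1$. By the prime number theorem there are distinct primes $\ell_0,\dots,\ell_{m-1}$, each at most $J/m$ and equal to $(1-o(1))J/m$. For large $J$ they exceed $m$. Use the letters $(i,k)$ with $0\le k<\ell_i$, and set
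\[
F_t=(i,\ t\bmod\ell_i),\qquad i=t\bmod m,\qquad0\le t<m\min_i\ell_i^2 .
\]
Terms at distance at most $W$ differ in their first coordinate.

Suppose that $\{F_j,F_t\}=\{F_{j'},F_{t'}\}$, with $t-j$ and $t'-j'$ in $[1,W]$. If $F_j=F_{t'}$ and $F_t=F_{j'}$, then $m$ divides $(t-j)+(t'-j')$, which lies in $[2,2W]$. This is impossible, so $F_j=F_{j'}$ and $F_t=F_{t'}$. Reducing modulo $m$ gives $t-j=t'-j'$. The number $t-t'=j-j'$ is then divisible by $m$ and by two different primes $\ell_i$. Its absolute value is less than their product, so it is zero.
\end{proof}

\end{document}
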